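# Lower bounds and compact formulations for the polytope of legal sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *legal sequence* of a graph, every vertex dominates something that the earlier ones do not. Campêlo and Severín modeled these sequences with step-indexed integer programs, which they strengthened with valid inequalities. We study how far such strengthening can go. We introduce the *relay number* $\rho$ of an instance on $n$ vertices and prove that the extension complexity of its polytope of legal sequences lies between $2^{\Omega(\rho)}$ and $n^{O((\rho+1)^2)}$. Hence a hereditary class has exact linear formulations of polynomial size if and only if $\rho$ is bounded on it. For paths and webs of fixed degree the extension complexity is $2^{\Theta(n)}$, while for Kneser graphs with fixed subset size it is polynomial. We also give planar instances with $\rho\le4$ on which branch-and-cut, with variable branching and the cuts of that model, needs $2^{n/2-7}$ leaves to certify the Grundy domination number.

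## 1. Introduction

A dominating set can be built by adding vertices one at a time, provided that each of them dominates something new. The largest number of steps this procedure can take is the *Grundy domination number* [2]. With open neighborhoods instead of closed ones, it is the *Grundy total domination number* [3]. For example, on the path $1,\dots,5$ with closed neighborhoods, the procedure may produce $(2,4)$ or $(1,2,3,4)$, and the latter is as long as possible. Both parameters are NP-hard to compute [2, 3].

Campêlo and Severín [6] unified the two problems by letting each vertex have a closed or an open neighborhood. They solved the resulting *General Grundy Domination Problem* (GGDP) on paths and webs, gave eight integer programming formulations, and added a large family of cuts. In [5] they found facets of one of the associated polytopes. Their algorithm is exact for about 20 to 50 vertices.

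It is natural to ask whether more inequalities, or more variables, could lead to a complete description of these polytopes. To our knowledge, their extension complexity has not been studied. Lower bounds of this kind are known for perfect matchings [14] and, in a setting closer to ours, for makespan scheduling [15].

In this work we show that a single parameter, the relay number $\rho$, governs the answer. All eight polytopes have extension complexity $2^{\Omega(\rho)}$ or more. The two whose vertices are the legal sequences and the legal dominating sequences have extended formulations of size $n^{O((\rho+1)^2)}$. These bounds concern the whole polytope, that is, arbitrary linear objectives. For the length objective itself, we prove that the branch-and-cut method of [6] can be exponential even where our formulation is polynomial.

In Section 2 we define the relay number. Section 3 proves the lower bound by reduction to Rothvoss's theorem [14], and Section 4 constructs the formulation. Section 5 classifies the hereditary classes and treats paths, webs and Kneser graphs. Section 6 deals with branch-and-cut, and Section 7 lists what remains open.

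### 1.1. Definitions and notation

An *instance* $G;C$ is a simple graph $G=(V,E)$ on $n\ge2$ vertices with a set $C\subseteq V$ containing all isolated vertices. Let $N\langle v\rangle\doteq N[v]$ for $v\in C$ and $N\langle v\rangle\doteq N(v)$ otherwise. We say that $v$ *dominates* $u$ if $u\in N\langle v\rangle$. This relation is symmetric.

For a sequence $S=(v_1,\dots,v_\ell)$, let $U_j\doteq\bigcup_{i\le j}N\langle v_i\rangle$ and $W_j\doteq U_j\setminus U_{j-1}$. The vertex $v_j$ *footprints* $W_j$. The sequence is *legal* if no $W_j$ is empty, and *dominating* if $U_\ell=V$. The largest length of a legal sequence is $\gamma_{\rm gr}(G;C)$. Subsequences of legal sequences are legal, and every legal sequence extends to a legal dominating one.

Fix $m$ with $\gamma_{\rm gr}(G;C)\le m\le n$. The model of [6] has binary variables $y_{vi}$ ($v$ occupies slot $i$) and $x_{ui}$ ($u$ is still available after slot $i$), for $1\le i\le m$, with $x_{u0}\doteq1$. It maximizes $\sum y_{vi}$ under some of these constraints:

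$$\begin{aligned}
&\textstyle\sum_v y_{vi}\le1, &&(1)\\
&\textstyle\sum_i y_{vi}\le1, &&(2)\\
&x_{ui}\le x_{u,i-1}, &&(3)\\
&\textstyle\sum_{v\in N\langle u\rangle}y_{vi}\ge x_{u,i-1}-x_{ui}, &&(4)\\
&\textstyle x_{ui}+\sum_{v\in N\langle u\rangle}y_{vi}\le1, &&(5)\\
&\textstyle y_{vi}\le\sum_{u\in N\langle v\rangle}(x_{u,i-1}-x_{ui})\quad(i\ge2), &&(6)\\
&\textstyle\sum_v y_{vi}\le\sum_v y_{v,i-1}\quad(i\ge2), &&(7)\\
&\textstyle\sum_i\sum_{v\in N\langle u\rangle}y_{vi}\ge1. &&(8)
\end{aligned}$$

Formulation $F_1$ uses (1)–(3), (5) and (6). The formulations $F_2,\dots,F_8$ add subsets of (4), (7), (8). In particular, $F_4$ adds (4) and (7), and $F_8$ adds all three. Let $\mathcal P_j$ be the convex hull of the solutions of $F_j$, so that $\mathcal P_8\subseteq\mathcal P_j\subseteq\mathcal P_1$. The solutions of $F_4$ are the legal sequences, and those of $F_8$ are the legal dominating sequences [6]. We call $\mathcal P_4$ the *polytope of legal sequences*.

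Given a lower bound $LB$ on $\gamma_{\rm gr}(G;C)$, one may also impose
$$\textstyle\sum_v y_{vi}=1\quad(i\le LB).\tag{9}$$
These equalities are not part of $\mathcal P_j$. By (2), (3) and (5), the *Type I* inequalities of [6] are valid for $\mathcal P_1$:
$$\textstyle x_{ui}+\sum_{j\le i}y_{wj}\le1\quad(w\in N\langle u\rangle).\tag{10}$$

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$. It does not increase when passing to a face or a projection.

## 2. The relay number

Let $S=(v_1,\dots,v_\ell)$ be legal. An index $i\le j$ is *active at step $j$* if some vertex is dominated by $v_i$ and by no other of $v_1,\dots,v_j$. Let $p_j$ be the number of indices active at step $j$.

A pair of indices $f<g$ is a *conflict* if $v_f$ and $v_g$ are the first two members of $S$ that dominate some vertex, called its *witness*. The conflict *occurs* at step $g$.

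An interval of steps $[s,t]$ is a *relay of order $k$* if:

- $p_j\ge k$ for all $j\in[s,t]$, and
- $k$ pairwise disjoint conflicts occur at steps in $[s,t]$.

The *relay number* $\rho=\rho(G;C)$ is the largest order of a relay in a legal sequence. Appending vertices to a sequence preserves its relays.

For instance, take the path $1,\dots,9$ with $C=V$ and $S=(1,6,3,8)$. The index pairs $(1,3)$ and $(2,4)$ are conflicts, with witnesses 2 and 7. Since $p_3=3$ and $p_4=4$, the interval $[3,4]$ is a relay of order 2.

For each $i$, choose a *mark* $\mu_i\in W_i$ whose second dominator in $S$ comes as late as possible. Let $e(i)$ be the index of that dominator, or $\infty$ if there is none.

**Observation 2.1.** *The index $i$ is active at step $j$ if and only if $i\le j<e(i)$. If $e(i)$ is finite, then $(i,e(i))$ is a conflict.*

A *hook* is a tuple $(f,g,u,w)$ of vertices, not necessarily distinct, with $u\in N\langle f\rangle\cap N\langle g\rangle$ and $w\in N\langle g\rangle\setminus N\langle f\rangle$. Hooks are *independent* if the first two entries of each one dominate neither of the last two entries of any other.

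**Proposition 2.2.** *If there are $k$ independent hooks $(f_h,g_h,u_h,w_h)$, then $\rho\ge k$.*

*Proof.* In $(f_1,\dots,f_k,g_1,\dots,g_k)$, the vertex $f_h$ footprints $u_h$ and $g_h$ footprints $w_h$. The pair $(h,k+h)$ is a conflict with witness $u_h$. At every step of $[k+1,2k]$, at least one of the indices $h$ and $k+h$ is active, for each $h$. ∎

The next result says that, at a step with few active indices, the dominated set has a short description.

**Proposition 2.3.** *Let $k>\rho$ and let $S$ be legal. If $p_j<k$, then $U_j$ is the union of at most $5k$ of the sets $N\langle v_i\rangle$ with $i\le j$.*

*Proof.* Truncate $S$ at step $j$. The vertices dominated exactly once are covered by the $p_j$ active members. Put the other vertices of $U_j$ in a pool. In round $r$, choose a vertex $u_r$ of the pool whose second dominator is latest. Let $f_r<g_r$ be the indices of its first two dominators, and remove from the pool everything dominated by $v_{f_r}$ or $v_{g_r}$. It suffices to show that the pool is exhausted in fewer than $2k$ rounds.

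Let $r<r'$. Neither member of pair $r$ dominates $u_{r'}$, so the two pairs are disjoint and $f_{r'}<g_{r'}<g_r$. Before step $g_r$, only $v_{f_r}$ dominates $u_r$. Hence neither member of pair $r'$ dominates $u_r$.

Suppose there are $2k$ rounds. Keep only the pairs $1,\dots,k$ and the indices $f_{k+1},\dots,f_{2k}$. In this subsequence, the latter $k$ indices precede $g_k$ and stay active until the end. The $k$ pairs are disjoint conflicts occurring from $g_k$ onwards. This is a relay of order $k$, a contradiction. ∎

An *induced subinstance* is a pair $G[B];C\cap B$ that is itself an instance.

**Proposition 2.4.** *If $\rho\ge k\ge1$, then some induced subinstance with at most $13k^2$ vertices has relay number at least $k$.*

*Proof.* Take a relay $[s,t]$ of order $k$, with $t$ minimal for the given $s$. All conflicts occurring in $[s,t-1]$ meet a set $Z$ of at most $2k-2$ indices. If $s<e(i)<t$, then $i\in Z$ or $e(i)\in Z$. So at most $4k-4$ values of $e$ lie strictly between $s$ and $t$. Call these values, together with $s$ and $t$, *checkpoints*.

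At each checkpoint, keep $k$ active indices. They remain active at all steps before the next checkpoint. Keep also the indices of $k$ disjoint conflicts of the relay. Let $B$ consist of the kept members, their marks, and the $k$ witnesses. Then $|B|\le2(4k^2+2k)+k\le13k^2$, and every vertex of $B$ dominates a vertex of $B$. In $G[B];C\cap B$, the kept subsequence is legal and has a relay of order $k$. ∎

## 3. A lower bound for exact formulations

The idea is that an active vertex can be postponed without harming legality. A relay thus provides channels that carry binary choices from one step to another, and each conflict compares two of these choices.

Let $r\le\lambda$, and let $D$ be a set of $q\ge1$ ordered pairs of distinct elements of $\{1,\dots,\lambda\}$. Define $Q(\lambda,r,D)$ as the convex hull of the binary $\lambda\times r$ matrices $z$ whose column sums are 1 and whose row sums satisfy
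$$\bar z_\alpha\le1\quad\text{for all }\alpha,\qquad \bar z_\beta\le\bar z_\alpha\quad\text{for all }(\alpha,\beta)\in D.$$

**Theorem 3.1.** *Let $S$ be a legal dominating sequence with a relay of order at least $\lambda+4q+1$. Then each $\mathcal P_j$ has a face that projects onto $Q(\lambda,r,D)$ and whose integer points encode permutations of $S$. Given $S$ and the relay, this face can be constructed in polynomial time.*

*Proof.* Let $[s,t]$ be the relay. Assign to the pairs $(\alpha_h,\beta_h)$ of $D$ disjoint conflicts $(f_h,g_h)$ of the relay, with witnesses $u_h$. Redefine $\mu_{f_h}\doteq u_h$ and $e(f_h)\doteq g_h$. Call an index *ordinary* if it belongs to none of these $q$ conflicts.

At least $\lambda+2q+1$ ordinary indices are active at each step of $[s,t]$. Consequently, for $s\le j<t$, at least $\lambda+2q$ of them are active at both $j$ and $j+1$.

*Lanes and seats.* We build $\lambda$ disjoint lists of indices, called *lanes*, and a set of *seats*. Each seat has a *station* in $\{1,\dots,\ell\}$, where $\ell$ is the length of $S$. Consecutive indices of a lane are joined by a seat, called a *link*. The current last index of a lane is its *holder*.

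Start the lanes with $\lambda$ ordinary indices active at $s$, and create $r$ *entry seats* at station $s$. For $j=s,\dots,t$, perform the following moves.

- **(a)** If $j=g_h$, create links $\sigma_1^h,\dots,\sigma_4^h$ at station $j$. To lane $\alpha_h$, append $f_h$ through $\sigma^h_1$ and then a new holder through $\sigma^h_3$. To lane $\beta_h$, append $g_h$ through $\sigma^h_2$ and then a new holder through $\sigma^h_4$. The new holders are unused ordinary indices active at $j$.
- **(b)** If $j<t$, consider each holder that is not active at $j+1$. Append to its lane an unused ordinary index active at both $j$ and $j+1$, through a new link at station $j$.

These choices are possible. A holder replaced in (b) is inactive from the next step on, and at most $2q$ holders are ever replaced in (a). So, apart from the current holders, at most $2q$ used ordinary indices compete with each choice.

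Finally, create $\lambda-r$ *exit seats* at station $t$, and give each index $i$ outside the lanes a seat of its own at station $i$. There are now $\ell$ seats. Identify them with the slots $1,\dots,\ell$, in order of station, keeping $\sigma_1^h<\sigma_2^h<\sigma_3^h<\sigma_4^h$.

*Arrangements.* A link is allowed to the two indices that it joins. Entry seats are allowed to the first index of each lane, and exit seats to the last. Each remaining seat is allowed only to its owner. An *arrangement* is a bijection from indices to allowed seats.

In an arrangement, exactly one index of each lane does not occupy a link. There are two cases:

- The first index takes an entry seat and every other index takes the link preceding it. We call the lane *selected*.
- The last index takes an exit seat and every other index takes the link following it.

The occupation of the entry seats is a binary $\lambda\times r$ matrix $z$ with column sums 1 and row sums at most 1. Every such matrix occurs. Moreover, $g_h$ precedes $f_h$ exactly when they occupy $\sigma_2^h$ and $\sigma_3^h$, that is, when lane $\beta_h$ is selected and lane $\alpha_h$ is not. Call the arrangement *good* if this happens for no $h$. The good arrangements give exactly the integer points of $Q(\lambda,r,D)$.

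*Good arrangements are legal.* Let $\theta(i)$ be the station of the seat of $i$. By construction $i\le\theta(i)<e(i)$, except that $\theta(f_h)=e(f_h)=g_h$. If $i'\ne i$ and $v_{i'}$ dominates $\mu_i$, then
$$\theta(i')\ge i'\ge e(i)\ge\theta(i).$$
Equality throughout forces $(i,i')=(f_h,g_h)$ for some $h$. So in a good arrangement $i$ precedes $i'$, and each $v_i$ footprints $\mu_i$. The sequence obtained is a permutation of $S$, hence dominating, and its vector lies in $\mathcal P_8$.

*The face.* Set $y_{vi}=0$ for every pair $(v,i)$ that is not allowed. Impose equality in (2) for each member of $S$. For each $h$, impose equality in (10) with $u=u_h$, $w=v_{f_h}$ and $i=\sigma_2^h$. This defines a face of $\mathcal P_j$.

The face contains the vector of every good arrangement, because $v_{f_h}$ footprints $u_h$. Conversely, by (1), each integer point of the face gives an arrangement. If $g_h$ occupies $\sigma_2^h$, then $x_{u_h,\sigma_2^h}=0$ by (5), and equality in (10) puts $f_h$ in $\sigma_1^h$. So the arrangement is good. Projecting onto the $y$-variables of the entry seats completes the proof. ∎

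**Corollary 3.2.** *For every instance and every $j$, $\operatorname{xc}(\mathcal P_j)\ge2^{\Omega(\rho)}$, where the implied constants are absolute.*

*Proof.* Let $q\ge2$ be even, with $6q+1\le\rho$. Take $\lambda=2q$, $r=q$ and $D=\{(h,q+h):1\le h\le q\}$. Consider the face of $Q(\lambda,r,D)$ on which $\bar z_{q+h}=\bar z_h$ and $z_{hc}=0$ for all $h\le q$ and $c\ne h$.

At an integer point of this face, the rows $h$ of some set $J\subseteq\{1,\dots,q\}$ use their own columns. The rows $q+h$ with $h\in J$ use the remaining columns bijectively. Hence the pairs $\{h,c\}$ with $z_{q+h,c}=1$ form a perfect matching of $K_q$, and every perfect matching arises.

Thus $z\mapsto(z_{q+h,c}+z_{q+c,h})_{h<c}$ maps the face onto the perfect matching polytope of $K_q$. That polytope has extension complexity $2^{\Omega(q)}$ [14]. ∎

The matching polytope still has an efficient separation algorithm. The next result is used to exclude that possibility as well.

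**Corollary 3.3.** *Given an instance and a legal sequence with a relay of order $5\nu^2$, the clique problem on $\nu$-vertex graphs reduces in polynomial time to linear optimization over $\mathcal P_j$.*

*Proof.* Suppose we seek a clique of size $\omega\ge2$ in a graph $H$ with at least $\omega$ vertices and $\binom\omega2$ edges. Use one row for each vertex and each edge of $H$. Let $D$ consist of the pairs (vertex, incident edge), and let $r=\omega+\binom\omega2$. Then $\lambda+4q+1\le5\nu^2$.

Some integer point of $Q(\lambda,r,D)$ uses at least $\binom\omega2$ edge rows if and only if the clique exists. To optimize over the face of Theorem 3.1, subtract from the objective a large multiple of the slacks of the inequalities defining it. ∎

**Remark 3.4.** If the relay lies in a *maximum* legal sequence, Theorem 3.1 applies to the convex hull of the optimal solutions. The lower bound then survives the addition of (9).

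For example, take a path $s_1,\dots,s_h$ with a leaf $l_i$ attached to each $s_i$, and let $C=\emptyset$. The sequence $(l_1,\dots,l_h,s_1,\dots,s_h)$ is legal and uses all vertices. The members $l_{i+1}$ and $s_i$ form a conflict, and at least $h-1$ indices are active from step $h$ on. So there is a relay of order $h-1$.

## 4. An exact formulation for bounded relay number

Throughout this section, $k>\rho$ is an integer. We cut a legal sequence at the steps with $p_j<k$. After a few choices are fixed, each piece will reduce to a bipartite matching.

We use the following result on *amiable families*. These were introduced by Lozin and Mosca [11]; the general statement is proved in [8, Lemma 8]. The subsequent reduction to bipartite matching follows an idea used for list coloring in [7, 8].

**Theorem 4.1** [8]. *Let $H$ be a graph on $M$ vertices with no induced disjoint union of $h$ three-vertex paths. In time $(M+2)^{O(h)}$ one can list vertex sets such that each of them induces a disjoint union of cliques, and every independent set of $H$ is contained in one of them.*

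### 4.1. Templates

Let $\mathcal U$ be the family of unions of at most $5k$ neighborhoods, including the empty set. A *template* $T$ consists of:

- integers $0\le s<t\le m$ and a set $U\in\mathcal U$;
- a set $X\subseteq\{s+1,\dots,t\}$ of at most $7k$ *fixed* slots, the other slots of this interval being *free*;
- for each $j\in X$, a vertex $v_j$ and a vertex $\mu_j\in N\langle v_j\rangle\cap Y_j$, where
$$Y_i\doteq V\setminus\Big(U\cup\bigcup_{j\in X,\ j<i}N\langle v_j\rangle\Big);$$
- a label, *final* or *inner*. An inner template must satisfy $V\setminus Y_{t+1}\in\mathcal U$.

There are $n^{O(k)}$ templates. The sets $Y_i$ decrease with $i$ and take at most $7k+1$ values.

For a vertex $v$ and a free slot $i$, let $L(v,i)\doteq N\langle v\rangle\cap Y_i$. The pair $(v,i)$ is an *item* if $L(v,i)$ is non-empty, contains no $\mu_j$ and, when $T$ is inner, is disjoint from $Y_{t+1}$. Let $H_T$ be the graph on the items in which two items are adjacent when their $L$-sets meet.

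**Proposition 4.2.** *$H_T$ has no induced disjoint union of $k(7k+1)$ three-vertex paths.*

*Proof.* Consider an induced path $(f,i_1),(g,i_2),(f',i_3)$, oriented so that $i_1\le i_3$. Choose $u$ in the $L$-sets of its first two items, and $w$ in those of its last two. Then $w\in Y_{i_3}\subseteq Y_{i_1}$ and $w\notin L(f,i_1)$, so $w\notin N\langle f\rangle$. Thus $(f,g,u,w)$ is a hook. Both $u$ and $w$ lie in $Y\doteq Y_{\max(i_1,i_2)}$.

Among $k(7k+1)$ disjoint and mutually non-adjacent paths, some $k$ have the same set $Y$. For each of these, $L(f,i_1)\supseteq N\langle f\rangle\cap Y$ and $L(g,i_2)\supseteq N\langle g\rangle\cap Y$. As the paths are non-adjacent, their hooks are independent. This contradicts Proposition 2.2. ∎

Let $\mathcal A_T$ be the list that Theorem 4.1 gives for $H_T$. It has $n^{O(k^2)}$ members. For $A\in\mathcal A_T$, let $R(T,A)$ be the set of vectors $z\in\mathbb R^A_{\ge0}$ with
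$$\sum_{v:(v,i)\in A}z_{vi}=1\ \text{ for each free slot }i,\qquad \sum_{(v,i)\in K}z_{vi}\le1\ \text{ for each component }K\text{ of }H_T[A].$$
The constraint matrix is the incidence matrix of a bipartite multigraph, so $R(T,A)$ is an integral polytope.

We replace $x$ by the equivalent coordinates $d_{ui}\doteq x_{u,i-1}-x_{ui}$. For a legal sequence, $d_{ui}=1$ means that $u\in W_i$.

**Proposition 4.3.** *Each integer point $z$ of $R(T,A)$ fills the slots $s+1,\dots,t$ with a legal continuation of any legal sequence of length $s$ that dominates exactly $U$. On these slots, $(y,d)$ is an affine function of $z$. If $T$ is inner, the set dominated after slot $t$ is $V\setminus Y_{t+1}$.*

*Proof.* The point chooses one item per free slot, and the chosen $L$-sets are pairwise disjoint. If a chosen item in a slot before $i$ dominates $u\in Y_i$, then $u$ lies in the $L$-set of that item. It follows that a chosen item $(v,i)$ footprints exactly $L(v,i)$. It also follows that a fixed vertex $v_j$ footprints $\mu_j$. Hence the continuation is legal; in particular, no vertex is repeated.

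The $y$-coordinates are entries of $z$ or constants. For a free slot $i$, we have $d_{ui}=\sum_{v:\,u\in L(v,i)}z_{vi}$. For a fixed slot $j$, we have $d_{uj}=1-\sum_{s<i<j}d_{ui}$ if $u\in N\langle v_j\rangle\cap Y_j$, and $d_{uj}=0$ otherwise.

The last assertion holds because the items of an inner template dominate nothing in $Y_{t+1}$. ∎

**Proposition 4.4.** *Every non-empty legal sequence splits into consecutive pieces, each given by an integer point of some $R(T,A)$ with $U=U_s$. The last template is final and the others are inner.*

*Proof.* Cut the sequence at $0$, at its length $\ell$, and at every step with $p_j<k$. Let $s<t$ be consecutive cuts. By Proposition 2.3, $U\doteq U_s$ belongs to $\mathcal U$.

Since $p_j\ge k$ for $s<j<t$, a maximal family of disjoint conflicts occurring strictly between $s$ and $t$ has fewer than $k$ members. Let $X$ consist of those of the following indices that lie in $(s,t]$:

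- the indices of this family;
- the index $t$;
- if $t<\ell$, the at most $5k$ indices that describe $U_t$ in Proposition 2.3.

Then $|X|\le7k$. For $j\in X$, take $v_j$ from the sequence and $\mu_j\in W_j$. If $t<\ell$, then $V\setminus Y_{t+1}=U_t\in\mathcal U$, as required for an inner template.

For each free $i$, the pair $(v_i,i)$ is an item. Indeed, $L(v_i,i)$ contains $W_i$ and lies in $U_t$. It avoids $\mu_j$, since $v_i$ does not dominate $\mu_j$ when $i<j$, and $\mu_j\notin Y_i$ when $i>j$.

Suppose $u\in L(v_i,i)\cap L(v_{i'},i')$ for free slots $i<i'$. As $u\notin U_s$, its first two dominators give a conflict $(f,g)$ with $s<f<g\le i'<t$. By maximality of the family, one of $f,g$ belongs to $X$. That index is smaller than $i'$, because $i'$ is free. Then $u\notin Y_{i'}$, a contradiction.

So these items form an independent set of $H_T$, which is contained in some $A\in\mathcal A_T$. ∎

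### 4.2. Assembling the pieces

We combine the polytopes $R(T,A)$ with the standard tools of disjunctive programming [1] and of formulations derived from dynamic programs [12].

**Theorem 4.5.** *Given an instance and an integer $k>\rho$, extended formulations of $\mathcal P_4$ and $\mathcal P_8$ can be constructed in time $n^{O(k^2)}$. In particular, for $j\in\{4,8\}$,*
$$2^{\Omega(\rho)}\le\operatorname{xc}(\mathcal P_j)\le\min\{n^{O((\rho+1)^2)},\ O(n^22^n)\}.$$

*Proof.* Form an acyclic network with a node $(s,U)$ for each $0\le s\le m$ and $U\in\mathcal U$, and a sink. The source is $(0,\emptyset)$. Each non-empty $R(T,A)$ gives an arc leaving $(s,U)$. The arc enters $(t,V\setminus Y_{t+1})$ if $T$ is inner, and the sink if $T$ is final. Add an arc from source to sink for the empty sequence.

Take a unit flow $\phi$ from source to sink. For each arc $a$ with polytope $R_a$, require $z^a\in\phi_aR_a$, by multiplying the right-hand sides of $R_a$ by $\phi_a$. Let $(y,d)$ be the sum of the affine images of Proposition 4.3, with their constant terms also multiplied by $\phi_a$.

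By Proposition 4.4, every legal sequence is obtained. Conversely, $\phi$ is a convex combination of paths, and each $R_a$ is integral. By Proposition 4.3, every point obtained is therefore a convex combination of legal sequences. So the system is an extended formulation of $\mathcal P_4$, of size $n^{O(k^2)}$. The polytope $\mathcal P_8$ is the face on which all $x_{um}$ vanish.

For the second upper bound, use instead a node $(s,U)$ for every $U\subseteq V$, an arc for each legal choice of the next vertex, and an arc from each node to the sink. The lower bound is Corollary 3.2. ∎

## 5. Families of graphs

A class of instances is *hereditary* if it is closed under taking induced subinstances.

**Theorem 5.1.** *Let $\mathcal K$ be a hereditary class.*

1. *If $\rho$ is bounded on $\mathcal K$, then $\mathcal P_4$ and $\mathcal P_8$ have extended formulations constructible in polynomial time. In particular, the GGDP is polynomial on $\mathcal K$, even with step-dependent weights.*
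2. *Otherwise, infinitely many instances of $\mathcal K$ satisfy $\operatorname{xc}(\mathcal P_j)\ge2^{\Omega(\sqrt n)}$ for all $j$. Moreover, linear optimization over $\mathcal P_j$ is not polynomial on $\mathcal K$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Part 1 follows from Theorem 4.5. In part 2, Proposition 2.4 gives, for every $k$, a member of $\mathcal K$ with $\rho\ge k$ and $n\le13k^2$. Apply Corollaries 3.2 and 3.3, using this instance and its relay as advice in the second case. ∎

For sparse graphs, such as the planar district maps of [6], the relay number has a simple meaning. An instance has no hook exactly when any two neighborhoods are equal or disjoint. This means that each component is a clique inside $C$ or a complete bipartite graph outside $C$. Let $\kappa$ be the least number of vertices that meet all hooks.

**Proposition 5.2.** *Always $\rho\le2\kappa$. If $G$ is $d$-degenerate, then $\rho\ge\kappa/(32d+4)$.*

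*Proof.* A conflict $(f,g)$ gives a hook $(v_f,v_g,u,w)$ with $u\in W_f$ and $w\in W_g$. Among the hooks of disjoint conflicts, a vertex appears at most once in the first two positions and at most once in the last two. Hence $\rho\le2\kappa$.

A maximal family of vertex-disjoint hooks has $M\ge\kappa/4$ members, whose vertices span at most $4dM$ edges. By Turán's theorem, at least $M/(8d+1)$ of these hooks are mutually non-adjacent, and hence independent. Apply Proposition 2.2. ∎

We now turn to the three structured families considered in [6]. The web $W_n^r$ has vertex set $\mathbb Z_n$ and joins vertices at cyclic distance at most $r$. The Kneser graph $K_{\nu,r}$ joins disjoint $r$-subsets of a $\nu$-set.

**Proposition 5.3.** *The following hold for every choice of $C$.*

1. *The path on $n$ vertices has $\rho\ge\lfloor n/5\rfloor$.*
2. *The web $W_n^r$ has $\lfloor n/(4r+1)\rfloor\le\rho\le2\lceil n/(r+1)\rceil$.*
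3. *If $G$ has no isolated vertices, then $\rho(G;C)\le\gamma_{\rm gr}(G;\emptyset)$.*

*Proof.* An induced path $f,u,g,w$ gives the hook $(f,g,u,w)$ for every $C$. In the web, take the path $0,r,2r,3r$ and its translates by multiples of $4r+1$. We obtain $\lfloor n/(4r+1)\rfloor$ independent hooks. The same construction with $r=1$ proves part 1.

If three vertices of the web lie among $r+1$ consecutive ones, the two outer vertices dominate everything that the middle one does. So at most two of them are active at any step, which gives the upper bound in part 2.

For part 3, let $(f,g)$ be a conflict. If $W_f=\{v_f\}$, then $v_f$ is the witness. So $v_f$ and $v_g$ dominate each other, and $v_g\notin W_g$. In every case, one of $v_f,v_g$ footprints a vertex other than itself. Choosing such a member from each of $\rho$ disjoint conflicts gives a legal sequence of $G;\emptyset$. ∎

**Corollary 5.4.** *Fix $r$, and let $C$ be arbitrary.*

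1. *On paths and on the webs $W_n^r$, the polytopes $\mathcal P_4$ and $\mathcal P_8$ have extension complexity $2^{\Theta(n)}$. Linear optimization over each $\mathcal P_j$ is NP-hard on these families, so polynomial-time separation is impossible unless $\mathrm P=\mathrm{NP}$.*
2. *On the Kneser graphs $K_{\nu,r}$ with $r\ge2$ and $\nu>2r$, the polytopes $\mathcal P_4$ and $\mathcal P_8$ have extended formulations of polynomial size.*

*Proof.* For part 1, combine Proposition 5.3, Theorem 4.5 and Corollary 3.3, noting that the relays are explicit. Polynomial separation would imply polynomial optimization [9]. For part 2, use $\gamma_{\rm gr}(K_{\nu,r};\emptyset)=\binom{2r}{r}$ [4]. ∎

## 6. A lower bound for branch-and-cut

We now consider the length objective only. Suppose that no neighborhood is contained in that of another vertex. Then the general family of valid inequalities in [6, Section 4.3], which includes Types I and II, reduces to
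$$\sum_{u\in U}x_{ui}+\sum_{j\le i}y_{wj}+\sum_{v\in V}\min\{|N\langle v\rangle\cap U|,\ |U|-1\}\,y_{vi'}\le|U|,\tag{11}$$
where $w\in V$, $\emptyset\ne U\subseteq N\langle w\rangle$, $2\le i\le m$ and $1\le i'\le i$.

Write $\gamma\doteq\gamma_{\rm gr}(G;C)$. A *certifying tree* is a binary tree in which each inner node fixes one variable to 0 in one child and to 1 in the other. At every leaf, the linear program given by (1)–(9), all inequalities (11), the bounds $0\le x,y\le1$ and the fixings must be infeasible or have value less than $\gamma+1$. A branch-and-cut run that uses these constraints and branches on variables produces such a tree, even if it starts from an optimal solution.

Let $\Theta_h$ consist of two *hubs* $a_0,b_0$ joined by the paths $a_0,a_j,b_j,b_0$ for $j=1,\dots,h$. Take $C=V$. This instance is connected and planar, has $n=2h+2$ vertices, and has no nested neighborhoods when $h\ge2$. The hubs meet every hook, so $\rho\le4$. By Theorem 4.5, a single linear program of polynomial size solves it.

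The following proof is an adversary argument in the tradition of [10, 13].

**Theorem 6.1.** *Let $h\ge6$, $m\ge\gamma+1$ and $LB\le\gamma$. Every certifying tree for $\Theta_h;V$ has at least $2^{h-6}=2^{n/2-7}$ leaves.*

*Proof.* The sequence $(a_1,b_1,a_2,\dots,a_h)$ is legal. If both vertices of a pair $\{a_j,b_j\}$ with $j\ge1$ are chosen, the second must footprint a hub, and this can happen at most twice. Hence $c\doteq\gamma-h$ satisfies $1\le c\le4$.

A *state* assigns $a_1$ to slot 1 and $b_1$ to slot 2. For some of the pairs with $j\ge2$, it also assigns one vertex of the pair to a slot in $\{3,\dots,\gamma+1\}$, using distinct slots. The other pairs with $j\ge2$, their vertices, and the unused slots up to $\gamma+1$ are *free*. With $r$ free pairs there are $r+c$ free slots.

For a state with $r\ge5$, define a point as follows.

- Put $y_{vi}=1$ for the assignments, $y_{vi}=1/(2r)$ when both $v$ and $i$ are free, and $y_{vi}=0$ otherwise.
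- For a vertex $u$ that is not free, put $x_{ui}=0$ if a vertex assigned to a slot at most $i$ dominates $u$. Otherwise put $x_{ui}=1$.
- For a free vertex $u$, put $x_{ui}=\xi_g$, where $g$ is the number of free slots up to $i$, $\xi_0\doteq1$, and
$$\xi_g\doteq1-\frac1r-(g-1)\delta\quad(g\ge1),\qquad\delta\doteq\frac{r-1}{r(r+c-1)}.$$

Note that $\xi_{r+c}=0$. Also $1/(2r)\le\delta\le1/r$, because $r\ge c+1$.

The first $\gamma+1$ slots are full, so the point has value $\gamma+1$ and satisfies (1), (7) and (9). A free vertex has total weight $(r+c)/(2r)\le1$, which gives (2). In each free slot, its neighborhood has weight $1/r$, and its $x$-value drops by an amount between $1/(2r)$ and $1/r$. This gives (3)–(6) and (8) for free vertices. These constraints are immediate for the other vertices.

To check (11), let $\eta_u\doteq x_{ui}+\sum_{v\in N\langle u\rangle}y_{vi'}$. By (3) and (5), $\eta_u\le1$. The left-hand side of (11) is at most
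$$\sum_{u\in U}\eta_u+\sum_{j\le i,\ j\ne i'}y_{wj}.$$
So we may assume $\sum_{j\le i}y_{wj}>0$. There are three cases.

- If $w$ is not free, it is assigned to a slot at most $i$. Then $x_{ui}=0$ for all $u\in U$, and the left-hand side is at most $1+(|U|-1)$.
- If $w$ and some $u\in U$ are free, let $g\ge1$ count the free slots up to $i$. Then
$$\eta_u+\sum_{j\le i,\,j\ne i'}y_{wj}\le\xi_g+\frac1r+\frac{g-1}{2r}\le1.$$
- Otherwise $U$ consists of one hub, whose $x$-value is 0 for $i\ge2$. Then (11) follows from (2).

Thus the point is feasible. If we assign a free vertex to a free slot and at least five free pairs remain, every coordinate that was 0 or 1 keeps its value. Moreover, any fractional coordinate can be made either 0 or 1 by one such assignment:

- for $y_{vi}$, assign to slot $i$ either the other vertex of the pair of $v$, or $v$ itself;
- for $x_{ui}$, assign $u$ to the first or to the last free slot.

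We claim that, if the point of a state with $r\ge5$ satisfies the fixings at a node, then there are at least $2^{r-5}$ leaves below that node. We use induction on its height. The claim is trivial for $r=5$, so let $r\ge6$. The node is not a leaf, since the point is feasible with value $\gamma+1$. If the branching variable is integral at the point, the same state works for one child. If it is fractional, each child admits a state with $r-1$ free pairs. This proves the claim.

At the root we may take $r=h-1$. ∎

## 7. Conclusions

The relay number determines the hereditary classes on which the polytope of legal sequences has a compact exact formulation. Paths and webs of fixed degree have none, although their Grundy domination numbers are given by explicit formulas [6]. Where a compact formulation exists, it can be exponentially smaller than every certifying tree based on the cuts of [6].

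Three questions remain. We do not know whether the exponent in Theorem 4.5 can be made linear in $\rho$. Our upper bounds cover $\mathcal P_4$ and $\mathcal P_8$, but not the other six polytopes. Finally, Theorem 6.1 does not cover general-purpose cuts or branching on general disjunctions.
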